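\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{claim}{Claim}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1.}}
\numberwithin{equation}{section}

\title{On the highest order attainable by linearly implicit discretizations of the Euler-Lagrange ODE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Euler-Lagrange ODE of order $p$ minimizes a convex function at the rate $O(1/t^p)$. Explicit discretizations cannot keep this rate beyond $p=2$. The implicit Euler method keeps it for every $p$, but solves a nonlinear system at each step. We determine the highest order that can be kept when each iteration solves one \emph{linear} system. The answer is $p=5$. A linearized implicit Euler method with a halve-or-double step size rule converges at the rate $O(1/k^5)$ on convex functions with a Lipschitz third derivative. Here $k$ counts all linear solves, including those of rejected steps. The method uses no third derivatives, inner loop or smoothness constants. To our knowledge, the best exponent previously known for such Newton-type methods was $7/2$. More generally, up to an exponentially decaying term, the error is $O(\omega(R/k^{3/2})R^2/k^2)$, where $\omega$ is the second-order modulus of continuity of the Hessian and $R$ measures the initial error. This is optimal among deterministic second-order methods for every modulus at once.
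\end{abstract}

\section{Introduction}
Continuous-time models make acceleration look unlimited. Su, Boyd and Cand\`es described Nesterov's method by a second-order ODE \cite{SBC}. Wibisono, Wilson and Jordan embedded that ODE in a family of Euler-Lagrange equations with rates $O(1/t^p)$ for all $p$ \cite{WWJ}. They observed that the naive discretization diverges. Their rate-matching discretization avoids this by minimizing a regularized Taylor polynomial of degree $p-1$ at every step. Direct Runge-Kutta discretizations were studied in \cite{ZMSJ}, where rates beyond $1/k^2$ require the objective to be flat at its minimizer.

Walker and Zhang compared three Euler schemes on quadratic objectives \cite{WZ}. For step size $\delta$ and $p>2$, they located the onset of divergence of the explicit-implicit scheme at $k=(4/(CLp^2\delta^p))^{1/(p-2)}$. They found that the implicit scheme converges for every $p$, but regarded it as impractical unless the gradient is linear. Their stated aims included a rate-matching scheme that is easier to implement, and they suggested linearizing the gradient to treat general objectives. We take up the question that these remarks lead to. If the implicit scheme is linearized, so that a step costs what it costs on a quadratic, which orders $p$ survive?

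A linearized implicit step is a Newton step with quadratic regularization. For a Lipschitz Hessian, Monteiro and Svaiter obtained the rate $k^{-7/2}$ from such steps, using a bisection in each iteration \cite{MS}. This exponent is optimal \cite{ASS}. The bisection was removed in \cite{KG,CHJJS}, and the method of \cite{CHJJS} adapts to any H\"older exponent of the Hessian. The rate $k^{-3}$ is possible with one linear solve per step and predetermined parameters \cite{Doikov}.

For a Lipschitz \emph{third} derivative the optimal exponent is $5$ \cite{ASS,KG}. Nesterov discovered that second-order information suffices to reach $k^{-4}$ in this class \cite{NesSuper}, and $k^{-5}$ was then reached up to logarithmic factors \cite{Kam,NesAux}. These methods use the Lipschitz constant and run an inner iteration on a subproblem with quartic regularization. Doikov, Mishchenko and Nesterov showed that plain regularized Newton steps adapt to this class with the unaccelerated rate $k^{-3}$, and left acceleration open \cite{DMN}. The recent preprint \cite{Superfast} studies the optimal number of oracle calls for superfast methods. We have not compared with it in detail, and we claim no priority for the oracle count taken alone. Our subject is what one linear solve per iteration can achieve.

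\subsection{Problem Setting}
Let $f:\R^d\to\R$ be convex and twice continuously differentiable, with a minimizer $x^*$ and minimum $f^*$. Write $H=\nabla^2f$. Norms are Euclidean or operator norms. We measure how far $f$ is from being quadratic by
\begin{equation}
\omega(r)=\sup_{x\in\R^d,\ \|u\|\le r}\|H(x+u)-2H(x)+H(x-u)\|,
\end{equation}
which is assumed finite unless stated otherwise. If the gradient, the Hessian or the third derivative is Lipschitz, with constant $L_1$, $L_2$ or $L_3$, then $\omega(r)$ is at most $2L_1$, $2L_2r$ or $L_3r^2$ respectively. The Hessian itself need not be bounded. The notation $P\lesssim Q$ means $P\le KQ$ for an absolute constant $K$.

\subsection{A Continuous Time Solution}
In the Euclidean setting, the Euler-Lagrange ODE of order $p$ with constant $C>0$ is the system
\[
\dot X_t=\frac pt(Z_t-X_t),\qquad \dot Z_t=-Cpt^{p-1}\nabla f(X_t).
\]
All orders trace the same curve \cite{WWJ}. In the variable $A=Ct^p$ the system reads
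\begin{equation}\label{eq:ode}
\frac{d}{dA}(AX)=Z,\qquad \frac{dZ}{dA}=-\nabla f(X),
\end{equation}
and $f(X)-f^*=O(1/A)$. A discretization therefore matches order $p$ if it preserves this estimate and advances $A$ to a constant times $k^p$ in $k$ iterations.

\subsection{Discretization Schemes}\label{sec:scheme}
Consider a step from $(x,z)$ at time $A$ to time $A+a$. Put $\tau=a/(A+a)$ and $w=x+\tau(z-x)$, and let $q$ be the increment of $z$.
\begin{enumerate}[label=(\alph*)]
\item The \emph{explicit-implicit} method takes $q=-a\nabla f(w)$ and moves $x$ to $w$.
\item The \emph{implicit} method solves $q=-a\nabla f(w+\tau q)$ and moves $x$ to $w+\tau q$.
\item The \emph{linearly implicit} method replaces the gradient in (b) by its linearization at $w$.
\end{enumerate}
We study the following version of (c). It controls the step size, carries the linearization error $\rho$ into the next step, and shortens moves that go uphill.

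\medskip
\noindent\textbf{Linearly Implicit Euler Method.} Given $x_0$ and $A_0>0$, set $x=z=x_0$, $\rho=0$, $A=A_0$ and $\tau=1/8$. One \emph{iteration} is the following.
\begin{enumerate}
\item Set $a=\tau A/(1-\tau)$ and $w=x+\tau(z-x)$, and solve
\begin{equation}\label{eq:solve}
\big(I+\tau aH(w)\big)q=-\rho-a\nabla f(w).
\end{equation}
\item Set $y=w+\tau q$ and $\rho'=\rho+q+a\nabla f(y)$.
\item If $\|\rho'\|>\|q\|/4$, \emph{reject}: halve $\tau$ and change nothing else.
\item Otherwise \emph{accept}: replace $(z,\rho,A,\tau)$ by $(z+q,\ \rho',\ A+a,\ \min\{2\tau,1/8\})$. Replace $x$ by $y$ if $f(y)\le f(x)$, and by $(x+y)/2$ if not.
\end{enumerate}
An iteration uses one Hessian, two gradients, at most two function values and one positive definite linear system.

The ingredients have precedents. Linearly implicit steps with step size control are standard for stiff equations \cite{HW}. The relative error test follows \cite{MS}, and multiplicative adjustment of the step is used in \cite{CHJJS}. Carrying the error forward is the correction used in optimistic methods \cite{JM}. The uphill rule is a weakened form of the monotone safeguard of \cite{BT}.

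\subsection{Our Contribution}
We prove that this one method has all the rates in the following table.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Assumption on $f$ & $\omega(r)$ & Error after $k$ linear solves\\ \hline
Lipschitz gradient & $O(1)$ & $O(k^{-2})$\\ \hline
$\nu$-H\"older Hessian & $O(r^{\nu})$ & $O(k^{-(4+3\nu)/2})$\\ \hline
$\nu$-H\"older third derivative & $O(r^{1+\nu})$ & $O(k^{-(7+3\nu)/2})$\\ \hline
Lipschitz third derivative & $O(r^2)$ & $O(k^{-5})$\\ \hline
\end{tabular}
\end{center}
The first two exponents were known for Newton-type methods. The last two, and the bound for a general modulus in Theorem \ref{thm:main}, are the new results. In particular they give an accelerated counterpart, with optimal exponents, of the method of \cite{DMN}. In Section \ref{sec:lower} we adapt a known construction to show that the bound is optimal for every modulus, and that no further smoothness permits an order above $5$.

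\section{Our Approach}
The error of linearizing the gradient over a step $h$ is of order $\|h\|^2$, however smooth $f$ is. Used directly, this estimate gives the exponent $7/2$. We improve on it by using convexity in two ways. First, the error is much smaller when the linearization point has a nearly optimal value for the implicit step. Second, an extrapolated point has such a value whenever the trajectory later passes it without turning sharply. We begin with three properties of $\omega$.

\begin{proposition}\label{prop:basic}
The following hold.
\begin{enumerate}[label=(\alph*)]
\item $\omega(2r)\le4\omega(r)$, and hence $\omega(tr)\le4t^2\omega(r)$ for $t\ge1$.
\item If $\|u\|,\|v\|\le r$, then $\|H(x+u+v)-H(x+u)-H(x+v)+H(x)\|\le2\omega(r)$.
\item $0\le f(x+h)-f(x)-\ip{\nabla f(x)}{h}\le h^TH(x)h+\frac12\omega(\|h\|)\|h\|^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
The second difference with increment $2u$ at $x$ is the sum of those with increment $u$ at $x-u,x,x+u$, with weights $1,2,1$. This gives (a). The expression in (b) is the difference of the second differences at $x+(u+v)/2$ with increments $(u+v)/2$ and $(u-v)/2$. The quantity in (c) is nonnegative by convexity. Its sum with the same quantity for $-h$ is $\int_0^1(1-t)h^T[H(x+th)+H(x-th)]h\,dt$, which gives the upper bound.
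\end{proof}

The next proposition says when one linear solve is enough. The principle that convexity controls third derivatives is used in \cite{NesTensor,DMN}. We apply it in a form that needs only $\omega$: the linearization error is the gradient of a nonnegative function, so it obeys an inequality of Glaeser's type \cite{Glaeser}.

\begin{proposition}\label{prop:newton}
Let $F$ be the sum of $f$ and a linear function. Let $\lambda>0$, $r\ge0$ and $w\in\R^d$ satisfy $\lambda\omega(r)\le1/2500$ and
\begin{equation}\label{eq:near}
F(w+s)\ge F(w)-\frac{r^2+r\|s\|}{\lambda}\qquad\text{for all }s\in\R^d.
\end{equation}
Put $h=-\lambda(I+\lambda H(w))^{-1}\nabla F(w)$ and $e=\nabla f(w+h)-\nabla f(w)-H(w)h$. Then $\lambda\|e\|\le\|h\|/4$.
\end{proposition}
\begin{proof}
We may assume $e\neq0$. Then $h\ne0$, so $w$ does not minimize $F$ and $r>0$.

\step{1} Let $\kappa^2=\|h\|^2+\lambda h^TH(w)h=-\lambda\ip{\nabla F(w)}{h}$, and take $s=(r/\kappa)h$. Then $\|s\|^2+\lambda s^TH(w)s=r^2$. By \eqref{eq:near} and Proposition \ref{prop:basic}(c),
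\[
-2r^2\le\lambda\big(F(w+s)-F(w)\big)\le-r\kappa+r^2.
\]
Thus $\|h\|\le\kappa\le3r$ and $\lambda\omega(\kappa)\le\lambda\omega(4r)\le16/2500$.

\step{2} Define the nonnegative $C^1$ function
\[
\chi(x)=f(x+h)-f(x)-\ip{\nabla f(x)}{h}=\int_0^1(1-t)\,h^TH(x+th)h\,dt.
\]
Its gradient is $\nabla\chi(x)=\int_0^1[H(x+th)-H(x)]h\,dt$, so $\nabla\chi(w)=e$. Proposition \ref{prop:basic}(c) gives $\lambda\chi(w)\le\kappa^2$. Put $u=-e/\|e\|$ and $Q(\ell)=(\chi(w+\ell u)-\chi(w))/\ell$ for $\ell>0$. Then
\begin{equation}\label{eq:Q}
Q(\|h\|)\le-\|e\|+2\omega(\kappa)\|h\|,\qquad
Q(2\ell)-Q(\ell)\le\frac{\omega(\ell)\|h\|^2}{4\ell},\qquad
Q(\ell)\ge-\frac{\kappa^2}{\lambda\ell}.
\end{equation}
The first inequality follows from Proposition \ref{prop:basic}(b) and the formula for $\nabla\chi$. The second holds because $2\ell(Q(2\ell)-Q(\ell))$ is a second difference of $\chi$. The third follows from $\chi\ge0$.

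\step{3} Let $\ell_i=2^i\|h\|$, and choose $m\ge3$ with $8\kappa^2/\|h\|\le\ell_m<16\kappa^2/\|h\|$. Since $\omega(\ell)\le(1+4\ell^2/\kappa^2)\omega(\kappa)$,
\[
\sum_{i=0}^{m-1}\frac{\omega(\ell_i)}{\ell_i}\le\omega(\kappa)\Big(\frac2{\|h\|}+\frac{4\ell_m}{\kappa^2}\Big)\le\frac{66\,\omega(\kappa)}{\|h\|}.
\]
Telescoping \eqref{eq:Q} from $\ell_0$ to $\ell_m$ gives $\lambda\|e\|\le\big(\frac18+19\lambda\omega(\kappa)\big)\|h\|\le\|h\|/4$.
\end{proof}

To use this we need an upper bound on $f$ at the extrapolated point $w$. Convexity alone gives none. It does not help to know that $f$ is small at one point near $w$, because the Hessian can be arbitrarily large. However, a past point, the present point and a future point span a triangle. A cross-section of this triangle is a segment that points exactly at $w$.

\begin{proposition}\label{prop:triangle}
Let $x,v,\xi\in\R^d$, $w=x+v$ and $\eta\ge0$. Suppose that $f\le f(x)+\eta$ at the points $x-v/4$ and $x+2(v+\xi)$, and that $f(w+t\xi)\ge f(x)-\eta$ for $1\le t\le10/9$. Then
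\[
f(w)-f(x)\lesssim\eta+\|\xi\|^2\omega(\|\xi\|).
\]
\end{proposition}
\begin{proof}
For $1\le t\le10/9$ we have the convex combination
\[
w+t\xi=\Big(5-\frac{9t}2\Big)x+4(t-1)\Big(x-\frac v4\Big)+\frac t2\big(x+2(v+\xi)\big).
\]
Put $u=\xi/27$ and $\phi_i=f(w+iu)-f(x)$. It follows that $|\phi_i|\le\eta$ for $i=27,28,29,30$. Taking a second difference in $y$ of the identity
\[
f(y+u)-2f(y)+f(y-u)=\int_{-1}^1(1-|t|)\,u^TH(y+tu)u\,dt
\]
gives $|\phi_i-4\phi_{i+1}+6\phi_{i+2}-4\phi_{i+3}+\phi_{i+4}|\le\|u\|^2\omega(\|u\|)$. Applying this for $i=26,25,\dots,0$ bounds $\phi_0$.
\end{proof}

The length of $v$ does not appear in this bound. That is essential: after $k$ steps, $\|v\|$ is typically of order $1/k$, while the deflection $\|\xi\|$ is of order $1/k^{3/2}$.

\section{Linearly Implicit Euler Method}
Let $x^{(k)}$ be the value of $x$ after $k$ iterations of the method in Section \ref{sec:scheme}, counting both accepted and rejected iterations. We state the main result and outline its proof here. The complete proof is in Appendix \ref{app}.

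\begin{theorem}\label{thm:main}
There is an absolute constant $K$ with the following property. Let $f\in C^2(\R^d)$ be convex with minimizer $x^*$ and modulus $\omega$. Let $x_0\in\R^d$ and $A_0>0$, and put
\[
R^2=\|x_0-x^*\|^2+2A_0\big(f(x_0)-f^*\big).
\]
Then for every $k\ge1$,
\begin{equation}\label{eq:main}
f(x^{(k)})-f^*\le K\,\frac{R^2}{k^2}\;\omega\Big(\frac{R}{k^{3/2}}\Big)+2^{-k/150}\,\frac{R^2}{A_0}.
\end{equation}
\end{theorem}
\begin{proof}[Proof Outline]~
\step{1} An energy estimate gives $f(x)-f^*\le R^2/(2A)$. It also bounds the total cost of the steps taken while $A$ doubles by $O(R^2)$. The cost of a step is $\|q\|^2$ plus $A$ times the absolute change in $f(x)$.

\step{2} Consider a local minimum of the step size below the cap $1/8$. It follows a rejection. Propositions \ref{prop:newton} and \ref{prop:triangle} show that this rejection forces $A\tau^2\omega(\tau\sqrt W)\gtrsim1$, where $W$ is the cost of eleven neighboring accepted steps.

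\step{3} Every other step below the cap is charged to a local minimum. If doubling $A$ takes a large number $n$ of steps, one of them has $\tau\lesssim1/n$ and charged cost $O(R^2/n)$. Hence $1/A\lesssim n^{-2}\omega(Rn^{-3/2})$, and \eqref{eq:main} follows by combining the doublings.
\end{proof}

\begin{corollary}\label{cor}
\begin{enumerate}[label=(\alph*)]
\item Suppose that the third derivative of $f$ is $L_3$-Lipschitz, $\|x_0-x^*\|\le D$ and $A_0\|\nabla f(x_0)\|\le D$. Then the error is at most $\varepsilon$ after
\[
O\bigg(\Big(\frac{L_3D^4}{\varepsilon}\Big)^{1/5}+\log\Big(2+\frac{D^2}{A_0\varepsilon}\Big)\bigg)
\]
linear solves.
\item For every convex $f\in C^4(\R^d)$ that has a minimizer, whether or not $\omega$ is finite, and all $x_0$ and $A_0>0$, we have $f(x^{(k)})-f^*=O(1/k^5)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), convexity gives $f(x_0)-f^*\le D\|\nabla f(x_0)\|$, so $R^2\le3D^2$. Now insert $\omega(r)\le L_3r^2$ in \eqref{eq:main}.

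For (b), assume $R>0$ and let $\mathcal B_t$ be the closed ball of radius $tR$ about $x^*$. Take a smooth cutoff $\vartheta$ that equals $1$ on $\mathcal B_4$ and vanishes outside $\mathcal B_5$. Take a smooth function $\zeta$ that vanishes on $[0,3R]$, with $\zeta''$ positive beyond $3R$ and eventually constant. For large $M$, the function $\tilde f=\vartheta f+M\zeta(\|\cdot-x^*\|)$ is convex, has a bounded fourth derivative, and equals $f$ on $\mathcal B_3$. By Claim \ref{cl:energy}, which does not use $\omega$, all points $w$ and all accepted points $y$ lie in $\mathcal B_2$ for either function. A trial point outside $\mathcal B_2$ is thus rejected for both. By induction the two runs coincide, and we apply the theorem to $\tilde f$.
\end{proof}

Part (a) shows that choosing $A_0$ too small costs only an additive logarithm. The theorem also gives a counterpart of the iteration bound in \cite{WZ}. With $t=\delta k$ and $\omega(r)\le L_3r^2$, the first term of \eqref{eq:main} is at most $R^2/(Ct^p)$ whenever $KCL_3R^2\delta^pk^{p-5}\le1$. For $p\le5$ and small $\delta$ this holds for all $k$. For $p>5$ it holds when
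\[
k\le\Big(\frac{1}{KCL_3R^2\delta^p}\Big)^{\frac1{p-5}}.
\]

\section{Optimality of the Order}\label{sec:lower}
The next result adapts the chain construction of \cite{ASS,NesTensor} to a general modulus. Part (b) is essentially contained in those papers.

\begin{theorem}\label{thm:lower}
Let $k\ge1$, $d\ge3k+1$ and $D,\Omega>0$, and put $r_k=D/k^{3/2}$. Consider a deterministic method that evaluates $(f,\nabla f,\nabla^2f)$ at $k$ points and returns $\hat x$. There is a smooth convex $f$ on $\R^d$, with a minimizer of norm at most $D$, such that $f(\hat x)-f^*\gtrsim\Omega D^2/k^2$. It can be chosen to have either one of the following properties:
\begin{enumerate}[label=(\alph*)]
\item $\omega(r)\le\Omega\min\{1,r^2/r_k^2\}$ for all $r$;
\item $f$ is a polynomial of degree four, and $\omega(r)\le\Omega r^2/r_k^2$ for all $r$.
\end{enumerate}
\end{theorem}
\begin{proof}~
\step{1} Let $\psi(0)=\psi'(0)=0$, with $\psi''(t)=t^2/(1+t^2)$ in case (a) and $\psi''(t)=t^2$ in case (b). For $y\in\R^{2k}$ put $y_{2k+1}=0$ and $t_i=y_i-y_{i+1}$. Define
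\[
\Phi(y)=\sum_{i=1}^{2k}\psi(t_i)-\psi'(1)y_1=\sum_{i=1}^{2k}\big(\psi(t_i)-\psi'(1)t_i\big).
\]
The minimizer has all $t_i=1$, so its norm is at most $3k^{3/2}$. If $y_i=0$ for all $i>k$, then $\Phi(y)-\min\Phi\ge k(\psi'(1)-\psi(1))\gtrsim k$. The map $y\mapsto(t_i)$ has norm at most $2$. Hence the modulus of $\Phi$ is $\lesssim\min\{1,r^2\}$ in case (a) and $\lesssim r^2$ in case (b).

\step{2} Let $\ell=r_k/3$ and $f(x)=c\,\Omega\ell^2\Phi(U^Tx/\ell)$, where $U$ has orthonormal columns $u_1,\dots,u_{2k}$. For a small absolute constant $c$, the bounds on $\omega$ and on the minimizer hold for every such $U$.

\step{3} After the $i$th query is made, choose $u_i$ orthogonal to the first $i$ queries and to the earlier columns. At that query we will have $t_l=0$ for all $l\ge i$. Since $\psi,\psi',\psi''$ vanish at $0$, the answer depends only on $u_1,\dots,u_i$, so it is consistent with later choices. Finally choose $u_{k+1},\dots,u_{2k}$ orthogonal to all queries and to $\hat x$. Step 1 gives $f(\hat x)-f^*\gtrsim\Omega\ell^2k\gtrsim\Omega D^2/k^2$.
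\end{proof}

Let $\bar\omega$ be any positive nondecreasing function on $(0,\infty)$ with $\bar\omega(r)/r^2$ nonincreasing. Taking $\Omega=\bar\omega(r_k)$ in (a) gives $\omega\le\bar\omega$. So the first term of \eqref{eq:main} is optimal on the class $\omega\le\bar\omega$, up to an absolute constant, when $A_0$ is as in Corollary \ref{cor}(a). Part (b) gives the lower bound $k^{-5}$ on functions whose derivatives of order five and higher all vanish. Assumptions on those derivatives therefore cannot raise the order. Neither can any fixed number of extra stages per step.

\section{Discussion}
In terms of worst-case rates independent of the dimension, the three kinds of discretization now have exact limits. Explicit schemes can match the Euler-Lagrange ODE up to $p=2$, linearly implicit schemes up to $p=5$, and implicit schemes for every $p$. Up to order five, the subproblem of the rate-matching discretization can be replaced by one linear system. The step size rule then finds the order that the smoothness of the objective allows.

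Our results have some limitations. The constant $K$ produced by the proof is very large, and we have not tested the method numerically. The lower bound covers only deterministic methods. We do not know the highest order attainable with one linear solve per step and step sizes fixed in advance. Constraints and non-Euclidean distance generating functions also remain open, since Propositions \ref{prop:newton} and \ref{prop:triangle} evaluate $f$ away from the trajectory.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app}
For any iteration, put $\lambda=\tau a$, $h=\tau q$ and $F=f+\ip{\rho/a}{\cdot}$. Equation \eqref{eq:solve} says that $h=-\lambda(I+\lambda H(w))^{-1}\nabla F(w)$. It also gives $\rho'=ae$, where $e=\nabla f(w+h)-\nabla f(w)-H(w)h$. Therefore
\begin{equation}\label{eq:test}
\text{the iteration is accepted if and only if }\lambda\|e\|\le\|h\|/4.
\end{equation}

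Number the accepted iterations $j=1,2,\dots$ and call them \emph{steps}. Let $\tau_j,a_j,q_j,y_j$ be the quantities used in step $j$, and let $x_j,z_j,\rho_j,A_j$ be the state after it. Set $\tau_0=1/8$. Every $\tau_j$ is a power of two, $\|\rho_j\|\le\|q_j\|/4$, and
\begin{gather}
A_j=\frac{A_{j-1}}{1-\tau_j}\le\frac87A_{j-1},\qquad A_jy_j=A_{j-1}x_{j-1}+a_jz_j,\qquad a_j\nabla f(y_j)=\rho_j-\rho_{j-1}-q_j,\label{eq:rel}\\
x_j=x_{j-1}+\theta_j\tau_j(z_j-x_{j-1})\quad\text{with }\theta_j\in\{\tfrac12,1\}.\label{eq:move}
\end{gather}
Define the \emph{cost} of step $j$ by
\[
\sigma_j=\|q_j\|^2+A_{j-1}|f(x_j)-f(x_{j-1})|,
\]
and set $\sigma_j=0$ for $j\le0$.

\subsection{The Energy Estimate}
\begin{claim}\label{cl:energy}
We have $f(x_j)-f^*\le R^2/(2A_j)$ for $j\ge0$, and $f(x_j)\le f(y_j)$ for $j\ge1$. Also $\|\rho_j\|\le R$, and the points $x_j,y_j,z_j$ and all points $w$ lie within distance $2R$ of $x^*$. For every finite interval $I$ of steps,
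\begin{equation}\label{eq:budget}
\sum_{j\in I}\sigma_j\le5R^2\Big(1+\sum_{j\in I}\tau_j\Big).
\end{equation}
\end{claim}
\begin{proof}
Let $\Delta_j=f(x_j)-f^*$, $\hat z_j=z_j-\rho_j$ and
\[
E_j=A_j\Delta_j+\tfrac12\|\hat z_j-x^*\|^2+\tfrac12\|\rho_j\|^2,\qquad\text{so that }E_0=R^2/2.
\]
By \eqref{eq:rel}, $a_j\nabla f(y_j)=\hat z_{j-1}-\hat z_j$. Apply the tangent inequality at $y_j$ to $x_{j-1}$ and $x^*$, with weights $A_{j-1}$ and $a_j$. This gives
\begin{align*}
A_j(f(y_j)-f^*)-A_{j-1}\Delta_{j-1}&\le\ip{\hat z_{j-1}-\hat z_j}{z_j-x^*}\\
&=\tfrac12\|\hat z_{j-1}-x^*\|^2-\tfrac12\|\hat z_j-x^*\|^2+\tfrac12\|\rho_j\|^2-\tfrac12\|q_j+\rho_{j-1}\|^2.
\end{align*}
Let $\pi_j=\max\{0,f(y_j)-f(x_{j-1})\}$. The uphill rule and convexity give $f(x_j)\le f(y_j)-\pi_j/2$. Using $\|q_j+\rho_{j-1}\|^2\ge\frac12\|q_j\|^2-\|\rho_{j-1}\|^2$ and $\|\rho_j\|\le\|q_j\|/4$, we obtain
\[
E_j\le E_{j-1}-\tfrac3{16}\|q_j\|^2-\tfrac12A_j\pi_j.
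\]
Hence $E_j\le R^2/2$, $\sum_j\|q_j\|^2\le\frac83R^2$ and $\sum_jA_j\pi_j\le R^2$. The bounds on $\Delta_j$, $\rho_j$ and $z_j$ follow. The points $x_j,y_j,w$ are convex combinations of the $z_i$.

Since $\Delta_j-\Delta_{j-1}\le\pi_j/2$, we have $|\Delta_j-\Delta_{j-1}|\le\Delta_{j-1}-\Delta_j+\pi_j$. Therefore
\[
A_{j-1}|\Delta_j-\Delta_{j-1}|\le(A_{j-1}\Delta_{j-1}-A_j\Delta_j)+\tau_jA_j\Delta_j+A_j\pi_j.
\]
Summing over $I$ and using $0\le A_j\Delta_j\le R^2/2$ proves \eqref{eq:budget}.
\end{proof}

\begin{claim}\label{cl:inf}
There are infinitely many steps, and $\inf_jA_j\tau_j^2>0$.
\end{claim}
\begin{proof}
In an iteration with $\lambda\le1$ we have $\|h\|\le\|\rho\|+\|\nabla f(w)\|$. By Claim \ref{cl:energy}, $w$ and $w+h$ then lie in a fixed ball, on which $H$ is bounded. By \eqref{eq:test} there is $\lambda_0>0$ such that every iteration with $\lambda\le\lambda_0$ is accepted. So each run of rejections is finite. If step $j$ directly follows a rejection, then $A_j\tau_j^2\ge\lambda_0/5$. Otherwise $\tau_j\ge\tau_{j-1}$, and so $A_j\tau_j^2\ge A_{j-1}\tau_{j-1}^2$.
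\end{proof}
The value of this infimum does not enter any estimate below.

\subsection{Local Minima of the Step Size}
Call step $j$ a \emph{valley} if $\tau_j<1/8$ and $\tau_i\ge\tau_j$ for $j-1\le i\le j+9$. Put $W_j=\sum_{i=j-1}^{j+9}\sigma_i$.

\begin{claim}\label{cl:valley}
If $j$ is a valley, then $A_j\tau_j^2\,\omega(\tau_j\sqrt{W_j})\gtrsim1$.
\end{claim}
\begin{proof}
Write $(x,z,\rho,A)$ for the state with index $j-1$, and $W=W_j$. The first iteration from this state used the step size $\min\{2\tau_{j-1},1/8\}\ge2\tau_j$. Hence an iteration with $\tau=2\tau_j$ was made from this state and rejected. Let $a,\lambda,w,F$ refer to that iteration, and put
\[
v=\tau(z-x)=w-x,\qquad r=\tau\sqrt W.
\]
We have $\lambda\le\frac87\tau^2A$, and $A_{j-2}\ge\frac78A$ if $j\ge2$. The definition of $W$ thus gives
\begin{equation}\label{eq:flat}
|f(x_i)-f(x)|\le\frac{8W}{7A}\le\frac{2r^2}{\lambda}\qquad\text{for }\max\{j-2,0\}\le i\le j+9.
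\end{equation}
It also gives $\|q_j\|\le\sqrt W$ and $\|\rho\|,\|\rho_j\|\le\sqrt W/4$.

\step{1} \emph{A point behind.} If $j=1$, then $v=0$. If $j\ge2$, then \eqref{eq:move} gives $x_{j-2}=x-\frac{\alpha}{1-\alpha}(z-x)$ with $\alpha=\theta_{j-1}\tau_{j-1}\ge\tau/4$. So $x-v/4$ lies on the segment $[x_{j-2},x]$. In both cases
\[
f(x-v/4)\le f(x)+2r^2/\lambda.
\]

\step{2} \emph{A point ahead.} By \eqref{eq:move}, $x_{j+9}=x+\beta(\bar z-x)$, where $\bar z$ is a convex combination of $z_j,\dots,z_{j+9}$ and
\[
\beta=1-\prod_{i=j}^{j+9}(1-\theta_i\tau_i)\ge1-(1-\tau/4)^{10}\ge2\tau.
\]
The last inequality holds on $[0,1/8]$ by concavity, since $(31/32)^{10}<3/4$. Put $\xi=\tau(\bar z-z)$. Then $\|\xi\|\le\tau\sum_{i=j}^{j+9}\|q_i\|\le\tau\sqrt{10W}\le4r$. The point $x+2(v+\xi)=x+2\tau(\bar z-x)$ lies on $[x,x_{j+9}]$, so
\[
f\big(x+2(v+\xi)\big)\le f(x)+2r^2/\lambda.
\]

\step{3} \emph{A lower bound.} Let $g=\nabla f(y_j)$. From \eqref{eq:rel} and $a_j\ge\tau A/2$ we get $\|g\|\le3\sqrt W/(\tau A)\le4r/\lambda$. Since $\tau=2\tau_j$, we have $w-y_j=(y_j-x)-\tau q_j$. Convexity gives $\ip{g}{y_j-x}\ge f(y_j)-f(x)$. Thus, for all $s$,
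\begin{equation}\label{eq:minor}
\begin{split}
f(w+s)&\ge f(y_j)+\ip{g}{w+s-y_j}\\
&\ge2f(y_j)-f(x)+\ip{g}{s-\tau q_j}\ \ge\ f(x)-\frac{8r^2+4r\|s\|}{\lambda}.
\end{split}
\end{equation}
The last inequality uses $f(y_j)\ge f(x_j)$ and \eqref{eq:flat}.

\step{4} \emph{Conclusion.} Suppose that $\lambda\omega(r)\le c$, where $c\le1$ is to be chosen. By Steps 1--3, Proposition \ref{prop:triangle} applies with $\eta=26r^2/\lambda$. It gives
\[
f(w)-f(x)\lesssim r^2/\lambda+r^2\omega(4r)\lesssim r^2/\lambda.
\]
Combine this with \eqref{eq:minor} and $\|\rho/a\|\le r/(4\lambda)$. We find that $F$ satisfies \eqref{eq:near} with $K_1r$ in place of $r$, where $K_1\ge1$ is an absolute constant independent of $c$. Choose $c=(100K_1)^{-2}$. Then $\lambda\omega(K_1r)\le4K_1^2c=1/2500$. By Proposition \ref{prop:newton} and \eqref{eq:test} the iteration was accepted, a contradiction.

Hence $\lambda\omega(r)>c$. The claim follows because $\lambda\le5A_j\tau_j^2$ and $\omega(r)\le4\omega(\tau_j\sqrt W)$.
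\end{proof}

\subsection{Charging the Other Steps}
Define
\[
V_j=\sum_{n\ge0}4^{-n}\sum_{|i-j|\le9(n+1)}\sigma_i.
\]
Call an interval $I$ of steps a \emph{block} if it is finite and $\sum_{j\in I}\tau_j\le1$.

\begin{claim}\label{cl:charge}
If $\tau_j<1/8$, then $A_j\tau_j^2\,\omega(\tau_j\sqrt{V_j})\gtrsim1$. For every block $I$, we have $\sum_{j\in I}V_j\lesssim R^2$.
\end{claim}
\begin{proof}
If $\tau_i<1/8$ and $i$ is not a valley, there is a step $i'\in[i-1,i+9]$ with $\tau_{i'}\le\tau_i/2$. It satisfies
\[
A_{i'}\tau_{i'}^2\le\tfrac14(8/7)^9A_i\tau_i^2\le0.9\,A_i\tau_i^2.
\]
Start at $j$ and repeat this move. By Claim \ref{cl:inf} we reach a valley $i$ after some number $n\ge0$ of moves. Then $|i-j|\le9n$ and $\tau_i\le2^{-n}\tau_j$, so $\tau_i^2W_i\le\tau_j^2V_j$. Also $A_i\tau_i^2\le A_j\tau_j^2$. The first assertion now follows from Claim \ref{cl:valley}.

For the second, fix $n$ and enlarge $I$ by $9(n+1)$ indices on each side, discarding indices below $1$. Each step size is at most $1/8$, so by \eqref{eq:budget} the enlarged interval has total cost $\lesssim(n+1)R^2$. Each $\sigma_i$ is counted for at most $18n+19$ values of $j$. Thus $\sum_{j\in I}V_j\lesssim\sum_n4^{-n}(n+1)^2R^2\lesssim R^2$.
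\end{proof}

\subsection{Counting the Iterations}
For real $n>0$ let $B(n)=n^{-2}\omega(Rn^{-3/2})$. This function is nonincreasing, and Proposition \ref{prop:basic}(a) gives
\begin{equation}\label{eq:B}
B(n/t)\le4t^5B(n)\qquad\text{for }t\ge1.
\end{equation}
Let $I$ be a block with $n\ge25$ steps. Fewer than $n/3$ of them have $\tau_j>3/n$, and fewer than $n/3$ have $V_j$ above three times its average on $I$. So some $j\in I$ has $\tau_j\le3/n<1/8$ and $V_j\lesssim R^2/n$. By Claim \ref{cl:charge} and Proposition \ref{prop:basic}(a),
\begin{equation}\label{eq:block}
A_jB(|I|)\gtrsim1\qquad\text{for some }j\in I.
\end{equation}

Suppose that $J$ of the first $k$ iterations are accepted, so that $x^{(k)}=x_J$. By Claim \ref{cl:energy} it suffices to show that
\begin{equation}\label{eq:goal}
A_JB(k)\gtrsim1\qquad\text{or}\qquad A_J\ge2^{k/150-1}A_0.
\end{equation}

\medskip\noindent\emph{Case 1: $J<k/3$.} Each acceptance at most doubles $\tau$, and each rejection halves it. Hence
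\[
\tau_{J+1}\le\tfrac18\,2^{2J-k}<\tfrac18\,2^{-k/3}\le k^{-3/2}.
\]
A single step is a block, so $V_{J+1}\lesssim R^2$. Claim \ref{cl:charge} and $A_{J+1}\le\frac87A_J$ give $A_JB(k)\gtrsim1$.

\medskip\noindent\emph{Case 2: $J\ge k/3$.} Working backward from $J$, divide $\{1,\dots,J\}$ into maximal blocks $I_0,I_1,\dots,I_m$. In each block other than $I_m$, the step sizes sum to more than $7/8$. Since $A_j\ge e^{\tau_j}A_{j-1}$ and $e^{7/8}>2$,
\[
A_J\ge2^mA_0,\qquad\text{and}\qquad A_J\ge2^lA_j\quad\text{for }j\in I_l.
\]
If $25(m+1)\ge J/2$, then $m\ge k/150-1$, and the second alternative of \eqref{eq:goal} holds. Otherwise, since $\sum_{l\ge0}2^{-l/5}<8$, some block satisfies
\[
|I_l|\ge25+2^{-l/5}J/16.
\]
Let $j\in I_l$ be given by \eqref{eq:block}. By \eqref{eq:B},
\[
1\lesssim A_jB(|I_l|)\le2^{-l}A_J\,B\Big(\frac{k}{48\cdot2^{l/5}}\Big)\le4\cdot48^5A_JB(k).
\]
This proves \eqref{eq:goal}, and with it Theorem \ref{thm:main}. \qed

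\end{document}
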